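# Argumentation with Preferences Can Reach the Bayes Risk on Noisy Casebases (with Appendix)

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-Based Abstract Argumentation for Case-Based Reasoning (AA-CBR-$\mathcal P$) uses no weights or votes, and one mislabelled case can overturn its prediction. We prove that a suitable preference ordering nevertheless removes label noise. Given $n$ independent examples, append $O(\log n)$ random features at the lowest priority and rank them strictly, except for one tied block. The expected risk of regular AA-CBR-$\mathcal P$ then converges to the Bayes risk for every distribution on a countable set of characterisations.

We then consider $m$ uniform Boolean features, a fixed positive noise rate and about $2^{\kappa m}$ examples, where $0<\kappa<1$. For $\kappa>2/3$, preferences over features can remove the noise from concepts of the high-priority features. For $\kappa<2/3$ they cannot do so even for both constant concepts. Without preferences, the prediction under the subset order is asymptotically independent of the concept. In a range of denser casebases, and at a sufficiently small noise rate, it is wrong on almost every new case for decision trees of depth at most $\sqrt m$. A random ranking with one tie is right on almost every new case of the same data.

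## 1 Introduction

*Abstract argumentation* determines which of a set of conflicting arguments to accept (Dung 1995). *Abstract Argumentation for Case-Based Reasoning* (AA-CBR) turns it into a classifier: past cases attack less specific cases with the opposite outcome, and the status of a default argument gives the prediction (Čyras, Satoh, and Toni 2016; Cocarascu et al. 2020).

Gould et al. (2024) added user-defined preferences, obtaining AA-CBR-$\mathcal P$. They proved that, on a coherent casebase, the model follows its *preferred cases* whenever these agree. They also observed that preferences improved accuracy on clinical data, and left open how to choose an ordering that optimises performance.

When labels are noisy, preferred cases may disagree and the guarantee does not apply. The obvious remedy is to rank all features, so that there is a single preferred case. The model then copies that case's label, and inherits its noise. It is unclear whether any ordering can do better, since grounded semantics gives one undefeated attacker the same effect as many.

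We show that preferences can make the model asymptotically optimal, with no change to its attacks or semantics. Our contributions are:

- *Voting orderings*, which rank all features except for one tied block. We bound their probability of departing from the Bayes outcome when these features are uniform and uninformative and their number is matched to the sample size (Theorem 1).
- Convergence to the Bayes risk for every distribution on a countable domain, or on $[0,1]^d$ after discretisation, once random features are appended (Corollary 1).
- A sharp threshold of $2^{2m/3}$ examples for noise removal by preferences over $m$ uniform Boolean features (Theorem 2).
- Proofs that, on such data, AA-CBR with the subset order ignores the concept in sparser casebases (Theorem 3). In a range of denser ones, for shallow decision trees and sufficiently small noise, it predicts the *opposite* of the concept (Theorem 4).

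Section 2 fixes definitions and Section 3 motivates the problem. Section 4 presents voting orderings, and Section 5 compares models with and without preferences. Section 6 discusses related work and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

Throughout, $\log$ has base 2, and *w.h.p.* means with probability tending to 1.

### 2.1 Abstract Argumentation

An *argumentation framework* is a finite set of arguments with an attack relation. A set *defends* an argument if it attacks all of that argument's attackers. The *grounded extension* $\mathbb G$ is the least set that contains every argument it defends. An argument is *accepted* if it is in $\mathbb G$, and *defeated* if a member of $\mathbb G$ attacks it. No argument is both.

### 2.2 AA-CBR with Preferences

A *preference ordering* is a finite sequence $\mathcal P$ of preorders $\succcurlyeq_i$ on a set $X$ of characterisations. We identify characterisations that are equivalent in every preorder, and assume a common least element $x_\delta$.

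We write $x\sqsubseteq x'$ if $x'\succcurlyeq_i x$ for all $i$. We write $x\sqsubset x'$ if also $x\ne x'$. We write $x'\rhd x$ if $x'$ is strictly greater than $x$ in the first preorder in which the two are not equivalent. Then $\rhd$ is a strict partial order, and $x\sqsubset x'$ implies $x'\rhd x$. Cases are compared through their characterisations.

**Definition 1** (Regular AA-CBR-$\mathcal P$, adapted from Gould et al. 2024). Let $D\subseteq X\times\{\delta,\bar\delta\}$ be a finite casebase and $N$ a new case. The arguments are $N$, the cases of $D$ and the default $(x_\delta,\delta)$. The new case attacks each $\alpha\not\sqsubseteq N$. A labelled argument $\alpha$ attacks a labelled argument $\beta$ iff their outcomes differ and

1. either their characterisations are equal,
2. or $\alpha\rhd\beta$ and no argument $\gamma$ with the outcome of $\alpha$ satisfies $\gamma\sqsubset\alpha$ and $\gamma\rhd\beta$.

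The prediction is $\delta$ if the default is accepted, and $\bar\delta$ otherwise.

Condition 2 merges the two concision clauses of Gould et al. Indeed, if $\gamma\sqsubset\alpha$ and both exceed $\beta$ lexicographically, then $\gamma$ first does so either in the same preorder as $\alpha$ or in a later one. We say that such a $\gamma$ *blocks* the attack.

A labelled argument $\alpha\sqsubseteq N$ is *relevant*. Irrelevant arguments are defeated by $N$ and cannot block an attack by a relevant one, so we discard them from now on. Repeating a case has no effect on the prediction.

A *tiering* of a feature set is an ordered partition of it. Each part, or *tier*, contributes the preorder that compares sets by inclusion within that tier. A *ranking* has only singleton tiers. A single tier gives the original model, AA-CBR$_\supseteq$.

### 2.3 Random Casebases

The casebase consists of $n$ independent examples, and the new case is a further independent example from the same distribution. The *expected risk* is the probability that the prediction differs from its outcome. The *Bayes risk* is the least risk of any function of the characterisation.

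## 3 Motivations

More data does not by itself help an argumentative classifier with noise.

**Example 1.** Suppose that there are finitely many patient profiles, and that each outcome is recorded wrongly with probability $1\%$. Eventually every profile of positive probability appears with both outcomes. Every relevant case is then attacked by its conflicting copy, and none is accepted. The model predicts $\bar\delta$ for every patient, whatever the preferences.

Adding incidental features separates conflicting copies. However, if these features are ranked, the prediction is the label of one past case. For a profile with noise rate $q$, the risk is then $2q(1-q)$, as for the nearest neighbour rule (Cover and Hart 1967), whereas the Bayes risk is $q$. To improve on this, we must understand what happens when preferred cases disagree.

**Example 2.** Take the tiers $\langle\{h\},\{a,b,c\},\{d\}\rangle$, default outcome $-$, and a new case with all five features. The casebase is
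$$C_1=(\{h,a,b\},+),\quad C_2=(\{h,c\},-),\quad C_3=(\{h,a,d\},+),$$
$$C_4=(\{b\},+),\quad C_5=(\{c\},-).$$
The preferred cases, which are the $\rhd$-maximal ones, are $C_1$ and $C_2$. They disagree. The attack of $C_1$ on the default is blocked by $C_4$, and $C_2$ defeats $C_4$. However, $C_3$ is accepted and nothing blocks its attack on the default, so the prediction is $+$. Without $C_3$ it would be $-$.

The deciding case $C_3$ is not preferred. It is accepted because every case above it shares its outcome. Under noise, such agreement among $t$ cases is $((1-q)/q)^t$ times likelier for the correct outcome than for the wrong one. We will design an ordering in which the deciding case typically has many cases above it.

## 4 Voting Orderings

We first give a criterion that applies when preferred cases disagree. It does not need coherence.

**Lemma 1.** *Let $B$ and $B'$ be disjoint sets of relevant cases, neither containing the default. Suppose that each member of $B$ is $\rhd$-above every argument outside $B$, and each member of $B'$ is $\rhd$-above every argument outside $B\cup B'$. The prediction is $y$ if both of the following hold.*

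1. *Some accepted $y$-case $\alpha\in B$ has no $y$-case $\gamma\sqsubset\alpha$ in $B\cup B'$.*
2. *Every undefeated $\bar y$-case $\beta\in B$ has a $\bar y$-case $\gamma\sqsubset\beta$ in $B'$.*

Intuitively, if only one side can attack past the buffer $B'$, that side wins whatever lies below. In Example 2, take $B=\{C_1,C_2,C_3\}$, $B'=\{C_4,C_5\}$ and $\alpha=C_3$.

**Definition 2** (Voting Ordering). Let $\ell$ be a positive integer and $s=\lceil\ell^{2/3}\rceil$. Partition a feature set $W$ into $H,M,L$ with
$$|H|\ge \ell+2\ell^{9/10},\qquad |M|=2\lceil\ell^{3/4}\rceil,\qquad |L|=2(\ell-s).$$
A *voting ordering of scale $\ell$* lists the features of $H$ as singleton tiers, then $M$ as one tier, then the features of $L$ as singleton tiers.

Each part has a role. The tie on $M$ makes a case's acceptance depend on agreement with the cases above it. The features in $L$ keep the highest cases from blocking one another, and randomise how far their attacks reach. The ranking on $H$ provides the buffer for Lemma 1.

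Let $Z$ be a countable set with any preference ordering as in Section 2.2. We order $Z\times2^W$ by that ordering followed by a voting ordering on $W$. For a distribution of examples $(z,w,y)$, let $\mu(z)$ be the probability of $z$.

**Definition 3** (Incidental Features). The set $W$ is *incidental at $z$* if $\mu(z)>0$ and, given $z$, the set $w\subseteq W$ is uniform and independent of the outcome. The *Bayes outcome* $y^*(z)$ is a most likely outcome given $z$, and $q(z)\le1/2$ is the probability of the other outcome.

**Theorem 1.** *For each $\xi\in(0,1/2]$ there is a constant $C_\xi$ with the following property. Use a voting ordering of scale $\ell$. Suppose that $W$ is incidental at $z$, that $q(z)\le1/2-\xi$, and that*
$$\bigl|\log(n\mu(z))-(|W|-\ell)\bigr|\le \ell^{2/3}/4.\tag{1}$$
*Then, given that the new case has first component $z$, AA-CBR-$\mathcal P$ predicts $y^*(z)$ with probability at least $1-C_\xi\,\ell^{-\xi/20}$.*

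Nothing is assumed about examples with other first components. The tolerance in (1) grows with $\ell$, so the ordering can be chosen without knowing $\mu$ or the noise rates.

**Corollary 1** (Universal Consistency). *Let $\ell=\lfloor(\log n)/3\rfloor$. Append $\lfloor\log n\rfloor+\ell$ independent fair random features to every past and new case, and give them a voting ordering of scale $\ell$. For every distribution on $Z\times\{\delta,\bar\delta\}$, the expected risk of AA-CBR-$\mathcal P$ converges to the Bayes risk.*

*The same holds for every distribution on $[0,1]^d\times\{\delta,\bar\delta\}$, if points are first replaced by their dyadic cells of side $2^{-\lfloor\sqrt\ell\rfloor}$, ordered coordinatewise.*

No case is removed or relabelled. In fact, the model still reproduces all but a vanishing expected fraction of its training labels, including the wrong ones. A training case shares its characterisation with another argument with probability $O(2^{-\ell})$. Otherwise, when it is presented as the new case, Lemma 1 applies with $B$ consisting of that case and $B'=\emptyset$.

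The tie cannot be dropped.

**Proposition 1.** *In Theorem 1, replace the tier $M$ by singleton tiers. Then the probability of not predicting $y^*(z)$ is $q(z)+o(1)$ as $\ell\to\infty$.*

## 5 Learning With and Without Preferences

We now append nothing, and ask what preferences can do with the features already present. In the *Boolean model*, a characterisation $x$ is a uniform subset of $m$ features, and $n=2^{m-\ell}$ for an integer $\ell\le m$. The outcome is the value $f(x)$ of a *concept* $f$, flipped independently with probability $q$. The *clean error* $\operatorname{err}(f)$ is the probability that the prediction for a new case $x$ differs from $f(x)$. Limits are as $m\to\infty$.

**Theorem 2** (Threshold). *Fix $q\in(0,1/2)$, and suppose that $(\log n)/m\to\kappa\in(0,1)$.*

1. *If $\kappa>2/3$, fix $0<\tau<3\kappa-2$. Under a voting ordering of scale $\ell$ on the $m$ features, $\operatorname{err}(f)\to0$ uniformly over all concepts that depend only on the first $\tau m$ features.*
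2. *If $\kappa<2/3$, then under every tiering the clean errors for the two constant concepts sum to at least $q-o(1)$.*

Without preferences, no value of $\kappa<1$ suffices.

**Theorem 3** (Independence from the Concept). *Suppose that $\ell\ge\sqrt m\log^2m$. There is a function $h:\{0,\dots,m\}\to\{\delta,\bar\delta\}$, depending only on $m$ and $\ell$, such that AA-CBR$_\supseteq$ predicts $h(|x|)$ w.h.p. This holds uniformly over all concepts and all $q\in[1/m,1/2]$.*

The clean errors for a concept and its negation therefore sum to $1+o(1)$. If the concept is the presence of one feature, its clean error tends to $1/2$. With more data the labels do affect the prediction, but in the wrong direction.

**Theorem 4** (Reversal). *There is an absolute constant $q_0>0$ with the following property. If $m^{1/10}\le\ell\le\sqrt m/\log m$ and $1/m\le q\le q_0$, then AA-CBR$_\supseteq$ has $\operatorname{err}(f)\to1$, uniformly over concepts computed by decision trees of depth at most $\sqrt m$.*

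The cause is concision. An attack is blocked only by a case with the attacker's outcome. Mislabelled cases are rare, so their attacks are blocked less often and span more features. Over a long dispute, this advantage accumulates until it decides the result.

Preferences correct this even when they carry no knowledge of the concept.

**Corollary 2.** *Under the hypotheses of Theorem 4, with $q$ fixed, a uniformly random ranking has $\operatorname{err}(f)\to q$. A uniformly random voting ordering of scale $\ell$ has $\operatorname{err}(f)\to0$.*

| Setting (fixed $q$) | No preferences | Ranking | Voting ordering |
|---|---|---|---|
| $2/3<\kappa<1$, $f$ is the first feature, $0<q<1/2$ | $1/2$ | $q$ | $0$ |
| Theorem 4, with random orderings | $1$ | $q$ | $0$ |

*Table 1: Limiting clean errors. Within each row, the three models use the same data.*

## 6 Related Work and Discussion

The closest work is that of Gould et al. (2024), whose model we use unchanged. Their theorem covers unanimous preferred cases, while Lemma 1 also covers disagreement. Our construction relies on a distinctive part of their definition: attacks are directed by the lexicographic order, but a blocker must be below the attacker in every preorder. This is what lets attacks have different reaches along a ranking.

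Paulino-Passos and Toni (2021) identified the difficulty with incoherence behind Example 1. Their cautiously monotonic variant handles it by selecting a coherent part of the casebase, and its guarantees are logical rather than statistical. Gould and Toni (2025; 2026) learn weighted frameworks under gradual semantics and evaluate them empirically. Inconsistent precedents have also been studied in a fortiori reasoning (Peters, Bex, and Prakken 2022; van Woerkom et al. 2024). We know of no earlier proof that a model of the AA-CBR family attains the Bayes risk under label noise.

Consistent classifiers that fit noisy labels exactly are known in statistics (Devroye, Györfi, and Krzyżak 1998; Belkin, Hsu, and Mitra 2018). In the terminology of Mallinar et al. (2022), Table 1 exhibits catastrophic, tempered and benign overfitting. Barzilai, Kornowski, and Shamir (2025) obtain all three by varying a kernel parameter. The consistent rules in these works average labels with numerical weights, whereas here only an order on features changes. Appending a random coordinate is a classical way to break ties (Devroye, Györfi, and Lugosi 1996).

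The proofs of Theorems 3 and 4 treat a dispute as a game on a random board, a viewpoint studied on lattices by Basu et al. (2016). The accumulation of an advantage in move length is familiar from partizan subtraction games (Fraenkel and Kotzig 1987).

Our results are asymptotic. The bound in Theorem 1 decreases as a small power of $\log n$ in the setting of Corollary 1, and an explicit majority vote for each $z$ converges much faster. The theorem establishes what the argumentation semantics can achieve by itself. The value of $q_0$ that we obtain is extremely small, although Theorems 1–3 cover every fixed noise rate in $(0,1/2)$. The negative results concern uniform features and inclusion-based orders only.

## 7 Conclusion

We have shown that AA-CBR-$\mathcal P$, with random low-priority features and a ranking containing one tie, converges to the Bayes risk on every countable domain. On uniform Boolean data, the choice of preferences alone can move the limiting clean error from $1$ to $0$. It remains open whether other orderings converge faster, what happens at exactly $\kappa=2/3$, and whether the reversal persists at moderate noise rates.

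## References

Barbour, A. D., and Hall, P. 1984. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Barzilai, D.; Kornowski, G.; and Shamir, O. 2025. Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv:2502.07480.

Basu, R.; Holroyd, A. E.; Martin, J. B.; and Wästlund, J. 2016. Trapping games on random boards. *Ann. Appl. Probab.* 26. arXiv:1505.07485.

Belkin, M.; Hsu, D.; and Mitra, P. 2018. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161.

Cocarascu, O.; Stylianou, A.; Čyras, K.; and Toni, F. 2020. Data-empowered argumentation for dialectically explainable predictions. In *ECAI*.

Cover, T., and Hart, P. 1967. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory* 13.

Čyras, K.; Satoh, K.; and Toni, F. 2016. Abstract argumentation for case-based reasoning. In *KR*.

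Devroye, L.; Györfi, L.; and Krzyżak, A. 1998. The Hilbert kernel regression estimate. *J. Multivariate Anal.* 65.

Devroye, L.; Györfi, L.; and Lugosi, G. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77.

Fraenkel, A. S., and Kotzig, A. 1987. Partizan octal games: partizan subtraction games. *Int. J. Game Theory* 16.

Gould, A.; Paulino-Passos, G.; Dadhania, S.; Williams, M.; and Toni, F. 2024. Preference-based abstract argumentation for case-based reasoning. In *KR*. arXiv:2408.00108.

Gould, A., and Toni, F. 2025. Neuro-argumentative learning with case-based reasoning. arXiv:2505.15742.

Gould, A., and Toni, F. 2026. Deep arguing. arXiv:2605.10569.

Mallinar, N.; Simon, J. B.; Abedsoltan, A.; Pandit, P.; Belkin, M.; and Nakkiran, P. 2022. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.

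Paulino-Passos, G., and Toni, F. 2021. Monotonicity and noise-tolerance in case-based reasoning with abstract argumentation. In *KR*. arXiv:2107.06413.

Peters, J. G. T.; Bex, F. J.; and Prakken, H. 2022. Justifications derived from inconsistent case bases using authoritativeness. *CEUR Workshop Proceedings* 3209.

van Woerkom, W.; Grossi, D.; Prakken, H.; and Verheij, B. 2024. A fortiori case-based reasoning: from theory to data. *J. Artif. Intell. Res.*

## A Theorem Proofs: Models with Preferences

We use two standard facts.

- The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall 1984). At a cost of $\pi$ in probability, we may therefore *Poissonise* the examples in a set of probability $\pi$. This makes the counts for its characterisation–outcome pairs independent Poisson variables.
- A Poisson variable $V$ of mean $\lambda$ satisfies $\Pr(V\ge t)\le\lambda^t$ for integers $t\ge1$. Markov's inequality applied to $2^V$ also gives
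$$\Pr(V\ge2\lambda+t)\le2^{-t}.\tag{2}$$

### A.1 Proof of Lemma 1

Let $\gamma$ be a $y$-argument outside $B\cup B'$. By condition 2, every undefeated $\bar y$-case of $B$ is blocked from attacking $\gamma$. Hence:

$(*)$ If all attackers of $\gamma$ outside $B$ are defeated, then $\gamma$ is accepted.

We show by downward induction along $\rhd$ that every $\bar y$-argument $\beta\notin B$ is defeated. Since $\alpha\rhd\beta$, we can choose a $\sqsubseteq$-minimal $y$-argument $\gamma$ with $\gamma\sqsubseteq\alpha$ and $\gamma\rhd\beta$. It attacks $\beta$. If $\gamma=\alpha$, we are done.

Otherwise $\gamma\notin B\cup B'$ by condition 1. Every attacker of $\gamma$ is $\rhd$-above $\beta$, including one with the same characterisation as $\gamma$. Those outside $B$ are defeated by induction. So $(*)$ shows that $\gamma$ is accepted, and $\beta$ is defeated.

If $\delta=\bar y$, this shows that the default is defeated. If $\delta=y$, the default is accepted by $(*)$. ∎

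### A.2 Proof of Theorem 1

We may assume that $\ell$ is large in terms of $\xi$. Write $y=y^*(z)$, $q=q(z)$, $p=1-q$ and $\varepsilon=\ell^{-\xi/20}$. We verify the hypotheses of Lemma 1 with probability $1-O(\varepsilon)$.

**Step 1: the highest cases.** Let the new case be $(z,w)$, and put $b=|w\cap M|$ and $k=|w\cap L|$. By Hoeffding's inequality we may fix a $w$ with
$$|w\cap H|\ge\tfrac12(\ell+\ell^{9/10}),\qquad \tfrac12\ell^{3/4}\le b\le3\ell^{3/4},\qquad |k-(\ell-s)|\le s/4.$$
Poissonise the examples $(z,w')$ with $w'\subseteq w$, at a cost of at most $2^{-\ell/2}$. Each such characterisation now holds $y$-cases with mean $p\rho$ and $\bar y$-cases with mean $q\rho$, where $\rho=n\mu(z)2^{-|W|}$. By (1),
$$\sigma:=\rho2^k\in[2^{-3s/2},2^{-s/2}].$$

Group these cases into *layers* according to $w'\cap H$. Number the $2^{|w\cap H|}$ layers $0,1,\dots$ in decreasing lexicographic order. Relevant arguments with another first component are $\rhd$-below all the layers.

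Let $B$ be layer 0. A case of $B$ has a *gap* $S=(w\setminus w')\cap M$ and a *tail* $U=w'\cap L$. Each gap holds $\sigma$ cases on average. Given the gaps and outcomes, the tails are independent uniform subsets of $w\cap L$. A case with gap $S$ is $\rhd$-above one with gap $S'$ if $S\subsetneq S'$, and only if $S\subseteq S'$.

Let $E_1$ be the event that no two cases of $B$ have nested tails. It fails with probability at most $(\sigma2^b)^2(3/4)^k=e^{-\Omega(\ell)}$. On $E_1$, no two cases of $B$ are $\sqsubseteq$-comparable, so no attack within $B$ is blocked.

Call $S\subseteq w\cap M$ *free* if it contains the gap of no $\bar y$-case of $B$. A $y$-case of $B$ with a free gap is unattacked. Call a $\bar y$-case of $B$ a *survivor* if no free subset of its gap is the gap of a $y$-case of $B$. On $E_1$, every undefeated $\bar y$-case of $B$ is a survivor.

**Step 2: the probability of surviving.** Put $\lambda_j=\sigma2^j$, and let $J$ be least with $\lambda_J\ge\ell^2$. Then $J\le2s<b$. Let $E_2$ be the following event about the $\bar y$-cases of $B$: all their gaps have size greater than $3\log\ell$, and each $J$-set contains the gaps of at most $3\ell^2$ of them. By (2),
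$$\Pr(\neg E_2)\le\sigma(b+1)^{3\log\ell}+2^b2^{-\ell^2}=o(\varepsilon).$$

On $E_2$, a set of size at most $J$ has at most a fraction $3\ell^2\cdot\ell^{-3}$ of non-free subsets. Also $p(1-3/\ell)\ge1/2$. So, given any configuration of $\bar y$-cases satisfying $E_2$, one with gap size $j\le J$ survives with probability at most $e^{-\lambda_j/2}$. For $j>J$, passing to a $J$-subset gives the bound $e^{-\ell^2/2}$.

**Step 3: the dominant gap size.** For $j\le J$ define $g_j=\sigma\binom bj e^{-\lambda_j/2}$. For $j<J$, the ratios
$$\omega_j=\frac{g_{j+1}}{g_j}=\frac{b-j}{j+1}\,e^{-\lambda_j/2}$$
are decreasing, and their first factor lies in $[\ell^{1/13},\ell]$. We have $\omega_0\ge1>\omega_{J-1}$.

Let $j_*$ be least with $\omega_{j_*}<1$, and write $g=g_{j_*}$ and $\lambda=\lambda_{j_*}$. From $\omega_{j_*}<1\le\omega_{j_*-1}$ we get
$$\tfrac2{13}\ln\ell\le\lambda\le4\ln\ell,\qquad\text{and hence}\qquad e^{\xi\lambda}\ge\varepsilon^{-3}.\tag{3}$$
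Moreover, $\omega_j\le e^{-\lambda/2}$ for $j>j_*$, and $\omega_j\ge e^{\lambda/8}$ for $j\le j_*-2$. Summing geometric series gives
$$\sum_{j\le J}g_j\,(1+2^{j-j_*})=O(g).\tag{4}$$
Since $\lambda\ge1$, we have $\sigma\ge2^{-j_*}$ and $j_*\ge s/2$. Also $b/j_*\ge\ell^{1/13}$. Therefore
$$2\le2^{-j_*}\ell^{j_*/13}\ell^{-2}\le g\le2^b.$$

**Step 4: the buffer.** Let $F$ be the distribution function of $\mathrm{Bin}(k,1/2)$, and let $t$ be the least integer with $gF(t)\ge\varepsilon^2$. The bounds on $g$ and Hoeffding's inequality give
$$k/2-O(\ell^{7/8})\le t\le\lceil k/2\rceil.$$
For $i\ge0.45k$ we have $\binom k{i+1}\le\binom ki+\binom k{i-1}$, so $F(i+1)\le2F(i)$. It follows that $gF(t)<2\varepsilon^2$. It also follows that, for a uniform tail $U$ and any $a>0$,
$$\mathbb E\exp(-a2^{|U|-t})\le F(t)\Bigl(1+\sum_{i\ge1}2^ie^{-a2^i}\Bigr)\le F(t)\,(1+2/a).\tag{5}$$

Set $T=\lceil\varepsilon/(\rho2^{b-j_*+t})\rceil$. Then $\log T=\ell/2+O(\ell^{7/8})$, so $T<2^{|w\cap H|}-1$ and
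$$\varepsilon\le\rho T2^{b-j_*+t}\le2\varepsilon.\tag{6}$$
Let $B'$ consist of layers $1,\dots,T$. It is independent of $B$, and the two sets satisfy the order hypotheses of Lemma 1. A case of $B$ with gap size $j$ and tail $U$ has exactly $T2^{b-j+|U|}$ characterisations $\sqsubset$-below it in these layers.

**Step 5: every survivor is blocked.** If $q=0$ there are no survivors. Otherwise, count the survivors that have no $\bar y$-case of $B'$ $\sqsubset$-below them. By Step 2 and (4)–(6), their expected number on $E_2$ is at most
$$\sum_{j\le J}q\,g_jF(t)\Bigl(1+\frac{2\cdot2^{j-j_*}}{q\varepsilon}\Bigr)+2^be^{-\ell^2/2}=O\bigl(gF(t)/\varepsilon\bigr)=O(\varepsilon).$$
So condition 2 of Lemma 1 fails with probability $O(\varepsilon)$.

**Step 6: some accepted $y$-case is not blocked.** Let $V$ count the free $j_*$-sets that are the gap of a $y$-case with tail size at most $t$. By (3),
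$$\mathbb EV=\binom b{j_*}\bigl(1-e^{-p\sigma F(t)}\bigr)e^{-q\lambda}\ge\tfrac14gF(t)e^{\xi\lambda}\ge\frac1{4\varepsilon}.$$

For distinct $S,S'$, the probability that both are counted is the product of their individual probabilities times $\exp(q\sigma2^{|S\cap S'|})$. If $|S\cap S'|\le j_*/2$, this factor is at most $\exp(\lambda2^{-j_*/2})=1+o(\varepsilon)$. For the remaining pairs it is at most $e^{\lambda/2}\le\ell^2$, and the fraction of such pairs is at most
$$2^{j_*}(j_*/b)^{j_*/2}\le(2\ell^{-1/26})^{j_*}=o(\varepsilon/\ell^2).$$
Thus $\operatorname{Var}V/(\mathbb EV)^2=O(\varepsilon)$, and Chebyshev's inequality gives $\Pr(V=0)=O(\varepsilon)$.

If $V>0$, choose a corresponding $y$-case $\alpha$ by looking only at $B$. It is accepted. By (6), the probability that $B'$ contains a $y$-case $\gamma\sqsubset\alpha$ is at most $2\varepsilon$. On $E_1$ there is none in $B$. So condition 1 also holds with probability $1-O(\varepsilon)$. ∎

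### A.3 Proofs of Corollary 1, Proposition 1 and Corollary 2

*Corollary 1.* For large $n$ there are enough features for Definition 2. Every fixed $z$ with $\mu(z)>0$ eventually satisfies (1). If $q(z)<1/2$, Theorem 1 applies. If $q(z)=1/2$, both predictions are optimal. Dominated convergence proves the first claim.

On $[0,1]^d$, the cells of probability below $2^{-\ell^{2/3}/5}$ have total probability at most $2^{d\sqrt\ell-\ell^{2/3}/5}\to0$. All other cells satisfy (1) for large $n$. By martingale convergence, the conditional outcome probability given the cell converges almost surely to that given the point. Theorem 1 and bounded convergence now give the second claim. ∎

*Proposition 1.* Fix $w$ and Poissonise as in Step 1 of A.2. The subsets of $w$ are now totally ordered, with $\rho\to0$ and $\rho2^{|w|}\to\infty$. W.h.p. there is a highest occupied subset, it is nonempty, and it holds exactly one case. That case has outcome $\bar y$ with probability $q(z)$. Lemma 1, with $B$ consisting of that case and $B'=\emptyset$, shows that its outcome is predicted. ∎

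*Corollary 2.* Let $W$ be the last $4\ell$ features, and let $z$ record the others. Then $n\mu(z)=2^{|W|-\ell}$. With probability at least $1-4\ell/\sqrt m\to1$, the path of the new case through the tree queries no feature of $W$. In that event $W$ is incidental at $z$ and $y^*(z)=f(x)$. Apply Proposition 1 or Theorem 1. ∎

### A.4 Proof of Theorem 2

*Part 1.* Let $W$ be the shortest final segment of the ordering that satisfies Definition 2. It has $3\ell+o(\ell)=(3-3\kappa+o(1))m$ features, so it avoids the first $\tau m$. Let $z$ record the features outside $W$. Then $W$ is incidental at every $z$, and $n\mu(z)=2^{|W|-\ell}$. Theorem 1 applies.

*Part 2.* Fix a new case $x$ with $|x|\le m/2+m^{2/3}$ and Poissonise its subsets. Each holds $\rho=2^{-\ell}$ cases on average. Refine the tiering to a ranking, and number the subsets of $x$ from 0 in decreasing lexicographic order for that ranking. This order extends $\rhd$. The number of features of $x$ missing from subset $i$ is the number of ones in the binary expansion of $i$.

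Let $I$ be the first occupied subset, if there is one. We have $\Pr(I=i)\le\rho$, and the probability that $I$ exists and is at least $\ell2^\ell$ is at most $e^{-\ell}$. By Hoeffding's inequality, only $o(2^\ell)$ of the integers below $\ell2^\ell$ have fewer than $\ell/2-\ell^{2/3}$ ones. So, outside an event of probability $o(1)$, either $I$ does not exist or subset $I$ is nonempty and has size at most
$$(m-\ell)/2+o(m)\le\ell-\Omega(m).$$
The last inequality uses $\kappa<2/3$.

The proper subsets of subset $I$ come later in the list, so conditioning on $I$ does not affect them. Given the size bound, the probability that one of them is occupied is $2^{-\Omega(m)}$. So is the probability that subset $I$ holds a second case. If neither happens and the case at $I$ has outcome $\bar\delta$, then it is unattacked and attacks the default.

Let $\pi$ be the probability that there is no relevant case. The constant concept $\delta$ has clean error at least $q(1-\pi)-o(1)$. The constant concept $\bar\delta$ has clean error at least $\pi$. Their sum is at least $q-o(1)$. ∎

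## B Theorem Proofs: The Model without Preferences

### B.1 Available Attacks

Assume $m^{1/10}\le\ell\le m$ and $1/m\le q\le1/2$, with $m$ large. Fix a new case $x$ with $m/3\le|x|\le2m/3$ and Poissonise its subsets.

The *position* of a relevant argument is the set $u\subseteq x$ of features that it lacks, and its *level* is $|u|$. The default is at position $x$. Each position holds $\rho=2^{-\ell}$ cases on average, and at least $\rho/m$ of each outcome. For $v\subseteq u$, the *distance* of $v$ from $u$ is $|u\setminus v|$. A $c$-case at $v$ attacks a $\bar c$-argument at $u$ iff $v\subseteq u$ and no $c$-case lies strictly between them. The distance is the *length* of this attack.

For integers $j\ge3\ell/2$, let
$$\nu(j)=\min\Bigl\{i:\binom ji\ge2^\ell\Bigr\},\qquad\psi(j)=j-\nu(j).$$
Roughly, $\nu(j)$ is the length of the shortest attack on a typical argument at level $j$. It is non-increasing, and $\ell/\log j\le\nu(j)\le0.3\ell$. Thus $\psi$ is strictly increasing.

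We use two choices of parameters.

- The *coarse* parameters are $\theta=\lceil100\log m\rceil$, $R=\ell-\theta$, $r=\ell+\theta$ and $j_0=3\ell/2$. They are used for either outcome $c$ and all positions.
- The *fine* parameters are $\theta=820$, $j_0=\ell^{3/2}$ and
$$R=\lfloor\ell+\log(\ell\log m)+\log(1/q)\rfloor-7,\qquad r=\lceil\ell+\log(\ell\log m)\rceil+5.$$
They are used for one outcome $c$, on the subsets of a fixed $x'\subseteq x$, provided that $c$ has mean $q\rho$ at all these positions.

For $i+1\le\ell/2$ we have $\binom j{i+1}/\binom ji\ge j/\ell$. Both choices give $(j_0/\ell)^\theta\ge m^{41}$. So, for $j_0\le j\le m$,
$$\binom j{\nu(j)+\theta}\ge2^\ell m^{40},\qquad\sum_{i<\nu(j)-\theta}\binom ji\le2^\ell m^{-40}.\tag{7}$$

**Lemma 2.** *W.h.p. the following statements hold simultaneously.*

1. *Every attack has length at most the coarse $r$.*
2. *With the coarse $\theta$, every argument at a level in $[\ell+\theta,2\ell-2\theta]$ is defeated.*
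3. *Use either choice of parameters. Let $|u|=j$ and $\max(j_0,j-R)\le j'\le\psi(j)-\theta$. There is a feature $\varphi\in u$ with no $c$-case at $u\setminus\{\varphi\}$. For every such $\varphi$, each $\bar c$-argument at $u$ is attacked by a $c$-case at some $v\subseteq u\setminus\{\varphi\}$ of level $j'$, all of whose attackers have levels in $[j'-r,\psi(j')+\theta]$.*

*Proof.* Let $i_0=\lceil\log^2m\rceil$. We first establish five events that hold w.h.p.

**(G1)** For all $u$ and $t$, the $t$-subsets of $u$ hold at most $2\rho\binom{|u|}t+2m$ cases. This follows from (2) and a union bound.

**(G2)** For each $u$ of level $j\ge\ell$, at most $4j(\log m)/\ell$ cases lie within distance $i_0$ of $u$. The mean is at most $(m+1)^{i_0}\rho\le2^{-\ell/2}$. So the failure probability is at most $m^{-2j}$ for each of at most $m^j$ positions.

**(G3)** No case has level at most $i_0$. The expected number is at most $2^{-\ell/2}$.

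**(G4)** For each $v$ and each $Q\subseteq v$ whose size is the coarse $r$, both outcomes occur among the positions $v\setminus Q'$ with $\emptyset\ne Q'\subseteq Q$. There are at most $3^m$ choices, and each outcome has total mean at least $m^{90}$. This proves statement 1.

**(G5)** For the fine parameters, call $v\subseteq x'$ *open* if some $r$-set $Q\subseteq v$ has no $\bar c$-case at any $v\setminus Q'$ with $\emptyset\ne Q'\subseteq Q$. If $v$ is not open, all attacks on a $c$-case at $v$ have length at most $r$. The event is that, for all $u\subseteq x'$ and $d\le2\ell$, at most $2^{\ell/2}$ open positions lie at distance $d$ from $u$.

To prove (G5), suppose that there are more. Since $2^{\ell/2}>m(m+1)^{2i_0}$, we can greedily choose $m$ of them with $|v\setminus v'|>i_0$ for each pair. Their witnessing families of positions each have size $2^r-1$, and overlap pairwise in at most $2^{r-i_0}$ positions. The union therefore has at least $m2^{r-1}$ positions. It holds no $\bar c$-case with probability at most $\exp(-8m\ell\log m)$. There are at most $m2^mm^{4\ell m}$ choices of $u$, $d$, the positions and their witnesses, so a union bound applies.

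We now prove statements 2 and 3 together. Fix $c$, $u$ and $\varphi$; a suitable $\varphi$ exists by (G2). For statement 2 let $j=|u|$, $d=\lfloor j/2\rfloor$ and $j'=j-d$. For statement 3 let $d=j-j'$. In both cases,
$$\ell/\log m\le d\le\min(j/2,\,1.01\ell),\qquad\binom jd\ge2^\ell m^{40}.$$
Put $d_1=d-1$ if $d\le\ell-40\log m$, and $d_1=\lfloor d/3\rfloor$ otherwise. The latter occurs only for the fine parameters.

Call a $d$-set $A\subseteq u$, with $v=u\setminus A$, a *candidate* if:

- (a) $\varphi\in A$, and no $c$-case lies at $u\setminus A'$ for any $A'\subseteq A$ with $1\le|A'|\le d_1$;
- (b) no $\bar c$-case lies at a subset of $v$ (for statement 2), or at a subset of $v$ of level greater than $\psi(j')+\theta$ (for statement 3);
- (c) for the fine parameters, $v$ is not open.

*Counting candidates.* Assume (G1)–(G5) and choose $A$ uniformly. For each $c$-case at a position $u\setminus A'$ with $1\le|A'|\le i_0$, mark one element of $A'\setminus\{\varphi\}$. By (G2), the probability that $A$ contains $\varphi$ and no marked element is at least
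$$m^{-1}\bigl(1-8(\log m)/\ell\bigr)^{2\ell}\ge m^{-25}.$$

A given $i$-set lies in $A$ with probability $\binom di/\binom ji\le2^{-i}$. By (G1), the probability that (a) fails through some $|A'|>i_0$ is at most
$$2\rho\sum_{i\le d_1}\binom di+2m2^{-i_0}\le m^{-38}.$$
When $d_1=\lfloor d/3\rfloor$, this uses $\sum_{i\le d/3}\binom di\le2^{0.92d}$.

A given $t$-subset of $u$ lies in $v$ with probability $\binom{j'}t/\binom jt$. For statement 2 this is at most $(2/3)^t$. So (G1) and (G3) bound the probability that (b) fails by
$$2\rho2^{j'}+6m(2/3)^{i_0}\le m^{-38}.$$
For statement 3, the levels in question satisfy $d\le1.2\ell\le t\le j-d$. Hence $\rho\binom jt\ge1$, and (G1) allows at most $4m\rho\binom jt$ cases at level $t$. By (7), (b) fails with probability at most $4m\cdot m^{-40}\le m^{-38}$.

Finally, (c) fails with probability at most $2^{-\ell/2}$ by (G5). There are therefore at least $m^{-26}\binom jd$ candidates.

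*Finding an attacker.* The candidates are determined by the $\bar c$-cases and by the $c$-cases within distance $d_1$ of $u$. Condition on these cases only, and suppose that there are at least $m^{-26}\binom jd$ candidates.

If $d_1=d-1$, a $c$-case at $u\setminus A$ for any candidate $A$ is an attacker of the required kind. The probability that there is none is at most $\exp(-m^{13})$.

Otherwise $j\ge\ell^{3/2}$ and $d=(1+o(1))\ell$. The fraction of $d$-sets that meet a given one in more than $d/3$ elements is at most $2^d(d/j)^{d/3}\le m^{-\ell/65}$. We can thus greedily choose at least $m^{\ell/70}$ candidates with pairwise intersections of size at most $d/3$.

For each chosen $A$, consider the event that there is a $c$-case at $u\setminus A$ and none at $u\setminus A'$ for $A'\subsetneq A$ with $|A'|>d/3$. Any one of these events supplies the required attacker. They concern disjoint sets of positions, so they are independent. Since $q\rho2^d\le\ell(\log m)/128$, each has probability at least
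$$\tfrac12q\rho\exp(-q\rho2^d)\ge m^{-\ell/80}.$$
All of them fail with probability at most $\exp(-m^{\ell/560})$.

A union bound over the $O(m^22^m)$ choices of $c,u,\varphi,d$ finishes the proof. ∎

### B.2 Propagation between Levels

Assume the conclusions of Lemma 2. A level is *won* for $c$ if all $\bar c$-arguments at that level are defeated. A level $j'\ge j_0$ is *safe* for $c$ if all levels in $[j'-r,\psi(j')+\theta]$ are won for $c$. Both notions may be restricted to positions inside $x'$, since the attackers of such arguments also lie inside $x'$.

For integers $3\ell/2\le t\le m^2/2$, let $\Phi(t)$ be the largest $j$ with $\psi(j)\le t$. The properties of $\psi$ and $\nu$ give
$$0\le\Phi(t+1)-\Phi(t)\le1,\qquad\Bigl\lfloor\frac{\ell}{2\log m}\Bigr\rfloor\le\Phi(t)-t\le0.3\ell.\tag{8}$$
All values at which we evaluate $\Phi$ lie in this range.

**Lemma 3.** *Suppose that the levels in $[a,b]$ are won for $c$, where $a\ge\ell$ and $a+r\ge j_0$. Suppose also that $\Delta:=b-a-r\ge-\ell/(3\log m)$. Then the levels in $[a+r,\Phi(b)-\theta]$ are safe, and those in*
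$$[a',b']=[\Phi(a+r)+\theta,\ \Phi(b)-\theta+R]$$
*are won. Moreover, $\ell\le a'-a\le2\ell$, and $\Delta':=b'-a'-r$ satisfies*
$$\Delta'=\Phi(b)-\Phi(a+r)+R-r-2\theta\ \ge\ \min(\Delta,0)+R-r-2\theta.\tag{9}$$

*Proof.* For $j'\in[a+r,\Phi(b)-\theta]$ we have $j'-r\ge a$. We also have $\psi(j')+\theta\le b$, because $\psi$ is strictly increasing. So $j'$ is safe. This interval is nonempty by (8).

For $j\in[a',b']$ we have $\psi(j)-\theta\ge a+r$ and $j-R\le\Phi(b)-\theta$. Hence the nonempty interval $[j-R,\psi(j)-\theta]$ contains a safe level $j'$. By Lemma 2(3), each $\bar c$-argument at level $j$ has an attacker whose own attackers are all defeated. So $j$ is won. The remaining claims follow from (8). ∎

### B.3 Proof of Theorem 3

Use the coarse parameters. By Lemma 2(2), the interval $[a_0,b_0]=[\ell+\theta,2\ell-2\theta]$ is won for both outcomes, and $\Delta_0=-4\theta$. Apply Lemma 3 repeatedly while $a_t\le m$, which takes at most $m/\ell$ steps. By (9),
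$$-4\theta(t+1)\le\Delta_t<0.$$
Thus $|\Delta_t|=O(\sqrt m/\log m)$, and the hypothesis of the lemma continues to hold.

The intervals $[a_t,b_t]$ depend only on $m$ and $\ell$. Let $h$ equal $\bar\delta$ on their union and $\delta$ elsewhere. There are three cases to check.

- If $|x|\in[a_t,b_t]$, the default is defeated.
- If $|x|\le\ell-\theta$, then w.h.p. no case is relevant, so the default is accepted.
- If $|x|\in[a_t+r,\Phi(b_t)-\theta]$, then $|x|$ is safe for $\delta$. By (7), w.h.p. no case lies at distance less than $\nu(|x|)-\theta$ from the default. By Lemma 2(1), all attackers of the default then lie at won levels, so it is accepted.

The remaining levels form intervals of length at most $\max_t|\Delta_t|+2\theta=O(\sqrt m/\log m)$. Consecutive $a_t$ differ by at least $\ell$, so only $O(1)$ of these intervals meet $[m/2-\sqrt m\log m,\ m/2+\sqrt m\log m]$. W.h.p. $|x|$ lies in this window, and each value has probability $O(m^{-1/2})$. The remaining levels therefore have total probability $o(1)$. ∎

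### B.4 Proof of Theorem 4

Take $q_0=2^{-1700}$, and let $c$ be the outcome opposite to $f(x)$. Let $K$ be the set of features of $x$ queried on its path through the tree, and put $x'=x\setminus K$. At every position $u\subseteq x'$ the concept has value $f(x)$, so $c$ has mean $q\rho$ there.

**Inside $x'$.** Start as in B.3, and apply Lemma 3 with the coarse parameters until $a\ge\ell^{3/2}$. This takes at most $\sqrt\ell$ steps, during which
$$\Delta\ge-O(\sqrt\ell\log m)\ge-\ell/(3\log m).$$
Now switch to the fine parameters. This decreases $r$, and so increases $\Delta$. From here on,
$$R-r-2\theta\ge\log(1/q)-1654\ge2.$$
Continue applying Lemma 3 until $\Delta>4\ell$. We claim that this takes $O(\ell)$ steps.

By (9), after $O(\ell)$ steps we have either stopped or reached $a\ge\ell^2$ and $\Delta\ge0$. For $j\ge\ell^2$ and $i\le0.3\ell$,
$$\binom{j+4\ell}i\Big/\binom ji\le\Bigl(1+\frac{4\ell}{j-i}\Bigr)^i=O(1)<\frac j\ell.$$
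Hence $\nu(j+4\ell)\ge\nu(j)-1$. Taking $j=\Phi(a+r)$ and $1\le\Delta\le4\ell$, we obtain $\psi(j+\Delta-1)\le\psi(j)+\Delta\le b$. Thus $\Phi(b)-\Phi(a+r)\ge\Delta-1$, which also holds for $\Delta=0$. Equation (9) now gives $\Delta'\ge\Delta+1$, and the claim follows.

We have found an $a$ with $\ell^{3/2}\le a=O(\ell^2)$ such that the levels in $[a,a+4\ell]$ are won for $c$ inside $x'$.

**All positions.** We show by induction on $|u|$ that every $\bar c$-argument at a position $u\subseteq x$ is defeated whenever
$$|u|\ge a+4\ell\,|u\cap K|.\tag{10}$$
If $u\cap K=\emptyset$ and $|u|\le a+4\ell$, this has just been shown.

Otherwise choose $\varphi\in u$, taking it from $K$ if possible. The argument is attacked by a $c$-case at a subset of $u\setminus\{\varphi\}$. Indeed, either there is a $c$-case at $u\setminus\{\varphi\}$ itself, or Lemma 2(3) applies with the coarse parameters and $j'=|u|-\lfloor\ell/2\rfloor$.

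By Lemma 2(1), each attacker of that $c$-case lies at some $u'\subseteq u\setminus\{\varphi\}$ with $|u'|\ge|u|-4\ell$. The position $u'$ satisfies (10), so the attacker is defeated by induction. The $c$-case is therefore accepted, which completes the induction.

Finally, $a+4\ell|K|=O(m/\log m)$, whereas the default and its attackers have levels at least $m/3-2\ell$. They all satisfy (10). If $\delta=\bar c$, the default is defeated. If $\delta=c$, all its attackers are defeated, so it is accepted. In both cases the prediction is $c\ne f(x)$. ∎
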